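\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{bm}
\usepackage{bbm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\W}{\mathsf W}
\allowdisplaybreaks
\begin{document}

\title{Optimal Power Allocation for the Base Matrix of Spatially Coupled Sparse Regression Codes under Asymptotic State Evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the optimal power allocation for the band-diagonal base matrix of a spatially coupled sparse regression code on a Gaussian channel with known noise variance. Decoding success is measured by the state evolution of approximate message passing in the limit of large section size. For every coupling width $\omega\ge2$, coupling length $\Lambda\ge2\omega-1$, and rate, we find the exact power threshold over all base matrices. A policy that we call water-filling power allocation attains it and decodes in $\omega$ iterations. Whenever this threshold is finite, it is strictly below that of the V-power allocation of Guo, Liang, and Han, apart from one triple of width, length, and rate at which they agree. At a fixed signal-to-noise ratio, the optimal gap to capacity is of order $\omega^{-1}\log(2+\omega^3/\Lambda^2)$. For V-power allocation it is of order $1/\omega+\omega/\Lambda$, and no allocation with one power level per column has a smaller order. The usual condition $\omega/\Lambda\to0$ is therefore not needed to approach capacity.
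\end{abstract}

\section{Introduction}
The sparse regression code (SPARC) of Joseph and Barron \cite{Joseph12} is a code for the additive white Gaussian noise (AWGN) channel whose codewords are sparse combinations of the columns of a design matrix. If the powers of the sections of the message decay exponentially, a SPARC achieves the capacity with adaptive successive decoding \cite{Joseph14} and with approximate message passing (AMP) decoding \cite{Rush17,Barbier17}. A recursion called state evolution (SE) predicts the error of AMP, and it can be used to tune the powers \cite{Greig18}.

Spatial coupling is a second route to the capacity \cite{Barbier17,Barbier16,Rush21}. In a spatially coupled SPARC (SC-SPARC), the variances of the design matrix are read from a band-diagonal base matrix with coupling width $\omega$ and coupling length $\Lambda$. Under uniform power allocation (UPA) on the band, the decodable rates approach the capacity when $\omega\to\infty$ and $\omega/\Lambda\to0$ \cite{Rush21}. The second condition controls the rate loss due to the $\omega-1$ extra rows of the base matrix. A loss of the same order appears in the guarantee of Liu et al.\ \cite{Liu25}, who give all row blocks equal power and use a vector AMP decoder. For coupled LDPC codes, non-uniform coupling \cite{Schmalen17} and energy shaping \cite{Jerkovits18} are known to improve thresholds.

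The work closest to ours is that of Guo, Liang, and Han \cite{Guo23}, who posed the problem of allocating power to a base matrix with a given finite pair $(\omega,\Lambda)$. They measured a policy by its power-rate function (PRF), the power above which the asymptotic SE succeeds. Their main theorem gives the PRF of V-power allocation (VPA), which is at most that of UPA. VPA is symmetric, uses one power level per column, and is designed for decoding from the two ends inward. This leaves open how small the PRF can be without these restrictions. The difficulty is that the set of decodable base matrices is a union over all orders in which the columns might be decoded.

We solve this problem for all $\omega\ge2$ and $\Lambda\ge2\omega-1$. After a change of variables, the power becomes a convex function that is the same for every decoding order, and the decoding conditions become linear. The minimizer leads to water-filling power allocation (WPA), which has the smallest PRF among all policies and decodes in $\omega$ iterations (Theorem~\ref{thm_WPA}). At a fixed signal-to-noise ratio, we then find the order of its gap to capacity, uniformly in $(\omega,\Lambda)$, and the leading constant when $\omega\to\infty$ and $\Lambda/\omega^{3/2}\to\infty$ (Theorem~\ref{thm_gap}). We also show that every policy with one power level per column suffers the rate loss $\omega/\Lambda$ (Theorem~\ref{thm_col}). With the best width for a given length, the gap is of order $(\log\Lambda)/\Lambda$ for WPA and $\Lambda^{-1/2}$ for VPA. Like the theorems of \cite{Guo23}, all our results concern the asymptotic SE.

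Within a single row, our change of variables is the recursion behind geometric power profiles in successive cancellation \cite{Viterbi90} and in uncoupled SPARCs \cite{Joseph14,Barbier17,Greig18}. We apply it to all rows at once and optimize how each column divides its decoding requirement among its rows. The resulting algorithm is similar in spirit to iterative water-filling \cite{Yu04} and to monotone power control \cite{Yates95}.

\emph{Notations:} We write $[n]\triangleq\{1,\dots,n\}$ and $x^+\triangleq\max\{x,0\}$. Logarithms are natural unless a base is shown. The constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ depend only on the signal-to-noise ratio.

\section{Spatially coupled sparse regression codes}
\subsection{Encoder}
A message $\bm\beta$ has $L$ sections of length $M$, each holding a single $1$ and zeros elsewhere. Its codeword is $\mathsf A\bm\beta\in\mathbb R^n$, and the rate is $R=(L\log M)/n>0$. The design matrix $\mathsf A$ is divided into $L_R\times\Lambda$ blocks of equal size. Its entries are independent, and those in block $(r,c)$ have law $\mathcal N(0,\W_{rc}/L)$, where $\W$ is a base matrix in the sense of \cite[Definition~1]{Guo23}.

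\begin{definition}
Let $\omega\ge2$, $\Lambda\ge2\omega-1$, and $L_R\triangleq\Lambda+\omega-1$. The \emph{band} is the set of $(r,c)\in[L_R]\times[\Lambda]$ with $c\le r\le c+\omega-1$. An $(\omega,\Lambda,P)$ base matrix is a non-negative $L_R\times\Lambda$ matrix $\W$ that vanishes outside the band and has power
\begin{align}
\frac1{L_R\Lambda}\sum_{r,c}\W_{rc}=P.
\end{align}
\end{definition}
We write $r\sim c$ or $c\sim r$ if $(r,c)$ is in the band. Every column meets $\omega$ rows, and every row meets at most $\omega$ columns. We set
\begin{align}
\epsilon\triangleq\frac{\omega-1}{\Lambda}<\frac12,\qquad
\rho\triangleq\frac{2RL_R}{\Lambda}=2R(1+\epsilon).
\end{align}

\subsection{Decoder}
The channel has noise variance $\sigma^2>0$, signal-to-noise ratio $\snr\triangleq P/\sigma^2$, and capacity $C\triangleq\frac12\log(1+\snr)$. The receiver runs the AMP decoder of \cite{Rush21}. Its asymptotic SE, obtained as $M\to\infty$ in \cite[(23)--(24)]{Rush21}, starts from $\psi_c^0=1$ and reads
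\begin{subequations}\label{SE}
\begin{align}
\phi_r^t&=\sigma^2+\frac1\Lambda\sum_c\W_{rc}\psi_c^t,\\
\psi_c^{t+1}&=1-\mathbbm 1\Big\{\sum_r\frac{\W_{rc}}{\Lambda\phi_r^t}>\rho\Big\}.
\end{align}
\end{subequations}
Here $\psi_c^t$ predicts the normalized squared error in column block $c$ after $t$ iterations. We say that $\W$ \emph{decodes in $T$ iterations} at rate $R$ if $\psi_c^T=0$ for all $c$, and that it \emph{decodes} if this holds for some $T$.

\section{Power allocation and performance metrics}
Given $(\omega,\Lambda,\sigma^2,R,P)$, a \emph{policy} $\Pi$ either returns an $(\omega,\Lambda,P)$ base matrix or fails. It \emph{succeeds} if it returns a matrix that decodes at rate $R$. We use the PRF of \cite{Guo23} and its generalized inverse, the rate-power function (RPF).

\begin{definition}
Fix $(\omega,\Lambda)$ and $\sigma^2$. The PRF and the RPF of $\Pi$ are
\begin{align}
P_\Pi(R)&\triangleq\inf\{P'\colon \Pi\text{ succeeds for all }P>P'\},\\
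R_\Pi(P)&\triangleq\sup\{R\colon P_\Pi(R)<P\}.
\end{align}
\end{definition}
Our goal is to minimize $P_\Pi(R)$ over all policies.

\section{Uniform and V-power allocation}\label{Sec_old}
A base matrix is \emph{column-constant} if $\W_{rc}=\Lambda\sigma^2w_c$ on the band for some $w_1,\dots,w_\Lambda\ge0$. UPA and VPA are both of this type. We recall the facts about them that our comparisons use.

UPA takes all $w_c$ equal. By \cite[Theorem~1]{Guo23}, its RPF is
\begin{align}\label{RU}
R_U(P)=\frac1{2(1+\epsilon)}\sum_{j=1}^\omega\Big(j+\frac{\omega}{(1+\epsilon)\snr}\Big)^{-1}.
\end{align}

For VPA, let $\theta\triangleq\lceil\Lambda/2\rceil$ and consider the equations $w_t=w_{\Lambda-t+1}$ and
\begin{align}\label{VPAeq}
\sum_{r=t}^{t+\omega-1}\frac{w_t}{1+\sum_{c=t}^{\min\{r,\Lambda-t+1\}}w_c}=\rho,\qquad t\in[\theta].
\end{align}
They have a positive solution exactly when $R<\frac{\Lambda(\omega+1)}{4L_R}$ for even $\Lambda$, or $R<\frac{\Lambda(\omega+2)}{4L_R}$ for odd $\Lambda$ \cite[Lemma~4]{Guo23}. The solution is unique and satisfies $w_1\ge\dots\ge w_\theta$ \cite[Proposition~2]{Guo23}. By \cite[Theorem~2]{Guo23}, the PRF of VPA is the power of this solution,\footnote{For odd $\Lambda$, the display in \cite[Theorem~2]{Guo23} omits the normalizing factor on the middle column. Formula \eqref{PV} is the value used in the proof there.}
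\begin{align}\label{PV}
P_V(R)=\frac{\sigma^2\omega}{L_R}\sum_{c=1}^\Lambda w_c,
\end{align}
and is infinite if there is no solution. VPA decodes in $\theta$ iterations, and $P_V\le P_U$ \cite[Proposition~3]{Guo23}. Hence $R_V\ge R_U$.

\section{Water-filling power allocation}
\subsection{WPA algorithm}
A \emph{schedule} is a map $\tau\colon[\Lambda]\to[T]$ that gives different values to any two columns that meet a common row. Every ordering of the columns is a schedule. So is
\begin{align}\label{periodic}
\tau(c)=1+\big((c-1)\bmod\omega\big),
\end{align}
for which $T=\omega$. The \emph{loads} of $\W$ under $\tau$ are
\begin{align}\label{load}
u_{rc}\triangleq\frac{\W_{rc}}{\Lambda\sigma^2+\sum_{c'\colon\tau(c')\ge\tau(c)}\W_{rc'}}.
\end{align}
Let $\mathcal U$ be the set of $L_R\times\Lambda$ matrices that have entries in $[0,1)$ and vanish outside the band. For $u\in\mathcal U$, define
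\begin{align}
S_r(u)\triangleq\prod_{c\sim r}\frac1{1-u_{rc}},\qquad F(u)\triangleq\frac1{L_R}\sum_rS_r(u).
\end{align}
Lemma~\ref{lem_load} expresses both the power and the decoding conditions through the loads.

\begin{lemma}\label{lem_load}
Fix $(\omega,\Lambda)$, $\sigma^2$, and $R$.
\begin{enumerate}
\item For every schedule, \eqref{load} is a bijection from the non-negative matrices supported on the band to $\mathcal U$, with inverse
\begin{align}\label{inverse}
\W_{rc}=\Lambda\sigma^2u_{rc}\prod_{c'\colon\tau(c')\ge\tau(c)}\frac1{1-u_{rc'}}.
\end{align}
Moreover, $S_r(u)=1+\sum_c\W_{rc}/(\Lambda\sigma^2)$, so $\W$ has power $\sigma^2(F(u)-1)$.
\item If all column sums of the loads under $\tau\colon[\Lambda]\to[T]$ exceed $\rho$, then $\W$ decodes in $T$ iterations.
\item If $\W$ decodes, then under some schedule all column sums of its loads exceed $\rho$.
\end{enumerate}
\end{lemma}
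\begin{proof}
Appendix~\ref{pf_load}.
\end{proof}

The function $F$ does not involve the schedule. It remains to minimize it over
\begin{align}
\mathcal U_\rho\triangleq\Big\{u\in\mathcal U\colon\sum_ru_{rc}\ge\rho,\ \forall c\in[\Lambda]\Big\}.
\end{align}
To do so, we give each column a water level $\lambda_c>0$ and each row a floor $\mu_r>0$, and require
\begin{subequations}\label{levels}
\begin{align}
\sum_{r\sim c}\Big(1-\frac{\mu_r}{\lambda_c}\Big)^+&=\rho,&&c\in[\Lambda],\label{lev_col}\\
\sum_{c\sim r}\Big(\log\frac{\lambda_c}{\mu_r}\Big)^+&=\log\mu_r,&&r\in[L_R].\label{lev_row}
\end{align}
\end{subequations}
WPA (Algorithm~\ref{WPA}) alternates between these two sets of equations. Each equation is piecewise linear in $1/\lambda_c$ or in $\log\mu_r$, respectively, and is solved by sorting at most $\omega$ numbers.

\begin{algorithm}
\caption{WPA}\label{WPA}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
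\Input{$\omega,\Lambda,\sigma^2,R,P$}
\Output{an $(\omega,\Lambda,P)$ base matrix}
\lIf{$\rho\ge\omega$}{fail}
$\mu_r\leftarrow1$ for all $r$\;
\For{$k=0,1,2,\dots$}{
Solve \eqref{lev_col} for $\lambda$, given $\mu$\;
$u^{(k)}_{rc}\leftarrow(1-\mu_r/\lambda_c)^+$ on the band\;
\If{$F(u^{(k)})<1+\snr$}{
Form $\W$ from $u^{(k)}$ by \eqref{periodic} and \eqref{inverse}\;
\Return $\W$, rescaled to power $P$\;}
\lIf{$\frac1{L_R}\sum_r\mu_r\ge1+\snr$}{fail}
Solve \eqref{lev_row} for $\mu$, given $\lambda$\;}
\end{algorithm}

\begin{proposition}\label{prop_levels}
Let $0<\rho<\omega$. Then \eqref{levels} has a unique positive solution $(\lambda^\star,\mu^\star)$. The matrix $u^\star\in\mathcal U$ with $u^\star_{rc}=(1-\mu_r^\star/\lambda_c^\star)^+$ on the band is the unique minimizer of $F$ over $\mathcal U_\rho$, and $S_r(u^\star)=\mu_r^\star$. If the loop of Algorithm~\ref{WPA} is run without stopping, its floors stay at most $\mu^\star$ and converge to $\mu^\star$, and
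\begin{align}\label{speed}
0\le\log\frac{F(u^{(k)})}{F(u^\star)}\le\omega^2\Big(\frac{\omega}{\omega+1}\Big)^k\log\frac{\omega}{\omega-\rho}.
\end{align}
\end{proposition}
\begin{proof}
Appendix~\ref{pf_levels}.
\end{proof}

\subsection{WPA performance}
Our main result identifies the optimal PRF.

\begin{theorem}\label{thm_WPA}
Fix $\omega\ge2$, $\Lambda\ge2\omega-1$, $\sigma^2>0$, and $R>0$, and let
\begin{align}
P^\star(R)\triangleq
\begin{cases}
\sigma^2\Big(\frac1{L_R}\sum_r\mu_r^\star-1\Big),&R<\frac{\omega\Lambda}{2L_R},\\
\infty,&\text{otherwise}.
\end{cases}
\end{align}
Under the asymptotic SE \eqref{SE}, the following hold.
\begin{enumerate}
\item If $P\le P^\star(R)$, no $(\omega,\Lambda,P)$ base matrix decodes at rate $R$.
\item If $P>P^\star(R)$, WPA returns an $(\omega,\Lambda,P)$ base matrix that decodes at rate $R$ in $\omega$ iterations.
\end{enumerate}
Thus $P^\star$ is the PRF of WPA, and $P^\star\le P_\Pi$ for every policy $\Pi$. For $R<\frac{\omega\Lambda}{2L_R}$,
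\begin{align}\label{sandwich}
\Big(1-\frac{2R}\omega\Big)^{-\omega}\le1+\frac{P^\star(R)}{\sigma^2}\le\Big(1-\frac\rho\omega\Big)^{-\omega}.
\end{align}
\end{theorem}
\begin{proof}
Appendix~\ref{pf_WPA}.
\end{proof}

WPA does not rely on a decoding wave. Columns that are congruent modulo $\omega$ share no row, so they are decoded together along the whole chain. The number of iterations satisfies $\omega\le\theta$ and does not grow with $\Lambda$.

Let $R^\star(P)$ be the RPF of WPA. Inverting \eqref{sandwich} gives
\begin{align}\label{Romega}
\frac{R_\omega}{1+\epsilon}\le R^\star(P)\le R_\omega\triangleq\frac\omega2\big(1-e^{-2C/\omega}\big).
\end{align}
The lower bound still contains the rate loss $\epsilon$. The next theorem shows how much of this loss the optimal allocation removes.

\begin{theorem}\label{thm_gap}
Fix $\snr>0$. Uniformly over $\omega\ge2$ and $\Lambda\ge2\omega-1$,
\begin{align}
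C-R^\star(P)&=\Theta\Big(\frac1\omega\log\Big(2+\frac{\omega^3}{\Lambda^2}\Big)\Big),\label{gap_order}\\
C-R^\star(P)&=\frac{C^2}\omega+O\Big(\frac1{\omega^2}+\frac{\sqrt\omega}{\Lambda}\Big).\label{gap_const}
\end{align}
In particular, $R^\star(P)\to C$ if and only if $\omega\to\infty$, regardless of the ratio $\omega/\Lambda$.
\end{theorem}
\begin{proof}
The lower bounds on the gap are proved in Appendix~\ref{pf_gap_lower}, and the upper bounds in Appendix~\ref{pf_gap_upper}.
\end{proof}

\subsection{WPA outperforms VPA}
For large $\omega$, the rate limit $\frac{\omega\Lambda}{2L_R}$ of WPA is nearly twice the limit of VPA in Section~\ref{Sec_old}. Below this limit, WPA needs strictly less power, with a single exception.

\begin{proposition}\label{prop_strict}
If $0<R<\frac{\omega\Lambda}{2L_R}$ and $(\omega,\Lambda,R)\ne(2,3,\frac38)$, then $P^\star(R)<P_V(R)$. At $(2,3,\frac38)$ the two PRFs are equal.
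\end{proposition}
\begin{proof}
Appendix~\ref{pf_strict}.
\end{proof}

On long chains, the gain of VPA over UPA vanishes.

\begin{proposition}\label{prop_long}
Fix $\omega\ge2$ and $\snr>0$. As $\Lambda\to\infty$, we have $R^\star(P)\to R_\omega$, whereas both $R_V(P)$ and $R_U(P)$ converge to
\begin{align}\label{RVlimit}
\frac12\sum_{j=1}^\omega\frac1{j+\omega/\snr}.
\end{align}
\end{proposition}
\begin{proof}
Appendix~\ref{pf_long}.
\end{proof}

We have $R_\omega\ge C-C^2/\omega$, while \eqref{RVlimit} is less than $\frac12(1+\log\omega)$. To come within $\Delta$ of the capacity as $\Lambda\to\infty$, a width $\omega\ge C^2/\Delta$ is therefore enough for WPA. VPA requires $\omega>e^{2(C-\Delta)-1}$, which is exponential in $C$.

Finally, no other choice of one power level per column improves the order of the gap of VPA.

\begin{theorem}\label{thm_col}
Fix $\snr>0$. Uniformly over $\omega\ge2$ and $\Lambda\ge2\omega-1$, if a column-constant $(\omega,\Lambda,P)$ base matrix decodes at rate $R$, then $C-R=\Omega(1/\omega+\omega/\Lambda)$. Moreover,
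\begin{align}\label{gap_V}
C-R_V(P)=\Theta\Big(\frac1\omega+\frac\omega\Lambda\Big).
\end{align}
\end{theorem}
\begin{proof}
Appendix~\ref{pf_col}.
\end{proof}

For a given $\Lambda$, the minimum of \eqref{gap_V} over $\omega$ is $\Theta(\Lambda^{-1/2})$. The minimum of \eqref{gap_order} is $\Theta((\log\Lambda)/\Lambda)$. Indeed, $\omega=\theta$ attains this order, and the lower bound follows by treating $\omega\le\Lambda^{3/4}$ and $\omega>\Lambda^{3/4}$ separately.

\section{Numerical examples}
We evaluate the SE thresholds at $\sigma=1$. These are not finite-blocklength simulations.

The worked example of \cite{Guo23} has $\omega=2$, $\Lambda=5$, and $R=0.45$. There $P_V\approx2.86$. The optimal floors are symmetric, with $(\mu_1^\star,\mu_2^\star,\mu_3^\star)\approx(2.73,4.12,4.52)$, so $P^\star\approx2.79$.

The code simulated in \cite{Guo23} has $\omega=4$, $\Lambda=15$, and $R=(30\log512)/216\approx0.866$. Equations \eqref{VPAeq}--\eqref{PV} give $P_V\approx20.0$. Evaluating $F$ at the equal loads $u_{rc}=\rho/4$ already gives $P^\star<13.3$, a saving of more than $1.7$~dB.

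For $\omega=6$ and $\snr=15$, the capacity is $1.386$ nats. The limits in Proposition~\ref{prop_long} are $1.110$ nats for WPA and $0.997$ nats for VPA.

\section{Conclusion}
Under the asymptotic SE, power allocation for a band-diagonal base matrix is a convex problem whose value does not depend on the decoding order. WPA solves it and decodes in $\omega$ iterations. At a fixed signal-to-noise ratio, its gap to capacity is $\Theta(\omega^{-1}\log(2+\omega^3/\Lambda^2))$, against $\Theta(1/\omega+\omega/\Lambda)$ for VPA. We have not addressed the optimal allocation at a finite section size.

\appendix
\subsection{Proof of Lemma~\ref{lem_load}}\label{pf_load}
For $t\in[T+1]$, let
\begin{align}\label{Hdef}
H_r(t)\triangleq\Lambda\sigma^2+\sum_{c'\colon\tau(c')\ge t}\W_{rc'},
\end{align}
so that $u_{rc}=\W_{rc}/H_r(\tau(c))\in[0,1)$.

\subsubsection{Proof of item 1)}
At most one column $c\sim r$ has $\tau(c)=t$. If there is one, then $H_r(t+1)=(1-u_{rc})H_r(t)$. Otherwise $H_r(t+1)=H_r(t)$. Since $H_r(T+1)=\Lambda\sigma^2$,
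\begin{align}\label{Hprod}
H_r(t)=\Lambda\sigma^2\prod_{c'\colon\tau(c')\ge t}\frac1{1-u_{rc'}}.
\end{align}
This gives \eqref{inverse}, and at $t=1$ it gives the formula for $S_r(u)$.

Conversely, given $u\in\mathcal U$, define $H_r$ by \eqref{Hprod} and $\W$ by \eqref{inverse}. On the band, $\W_{rc}=H_r(\tau(c))-H_r(\tau(c)+1)$. Summing these differences gives \eqref{Hdef}, so the loads of $\W$ are $u$.

\subsubsection{Proof of item 2)}
We show by induction that $\psi_c^t=0$ whenever $\tau(c)\le t$. There is nothing to prove at $t=0$. Suppose that the claim holds at $t-1$, and let $\tau(c)\le t$. Then $\Lambda\phi_r^{t-1}\le H_r(t)\le H_r(\tau(c))$ for all $r$. Hence
\begin{align}
\sum_r\frac{\W_{rc}}{\Lambda\phi_r^{t-1}}\ge\sum_ru_{rc}>\rho,
\end{align}
and $\psi_c^t=0$.

\subsubsection{Proof of item 3)}
Let $t_c\ge1$ be the first $t$ with $\psi_c^t=0$. Let $\tau\colon[\Lambda]\to[\Lambda]$ rank the columns by increasing $t_c$, with ties broken arbitrarily. If $\tau(c')\ge\tau(c)$, then $t_{c'}\ge t_c$, and so $\psi_{c'}^{t_c-1}=1$. Therefore $\Lambda\phi_r^{t_c-1}\ge H_r(\tau(c))$, and
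\begin{align}
\sum_ru_{rc}\ge\sum_r\frac{\W_{rc}}{\Lambda\phi_r^{t_c-1}}>\rho.
\end{align}

\subsection{Proof of Proposition~\ref{prop_levels}}\label{pf_levels}
\subsubsection{Existence and uniqueness}
Put $a_c=\log\lambda_c$ and $b_r=\log\mu_r$. The left side of \eqref{lev_col} is continuous in $\lambda_c$, rises from $0$ toward $\omega$, and is strictly increasing where it is positive. It equals the maximum of $|I|-\sum_{r\in I}\mu_r/\lambda_c$ over $I\subseteq\{r\colon r\sim c\}$. Hence the unique solution of \eqref{lev_col} is
\begin{align}\label{amap}
a_c=\min_{I\colon|I|>\rho}\log\frac{\sum_{r\in I}e^{b_r}}{|I|-\rho}.
\end{align}
Next, $b_r-\sum_{c\sim r}(a_c-b_r)^+$ is continuous and strictly increasing in $b_r$. It is non-negative exactly when $(|J|+1)b_r\ge\sum_{c\in J}a_c$ for all $J\subseteq\{c\colon c\sim r\}$. Hence the unique solution of \eqref{lev_row} is
\begin{align}\label{bmap}
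b_r=\max_J\frac{\sum_{c\in J}a_c}{|J|+1}\ge0,
\end{align}
where $J$ may be empty.

Both maps preserve the entrywise order. In the maximum norm, \eqref{amap} is $1$-Lipschitz and \eqref{bmap} is $q$-Lipschitz, where $q\triangleq\omega/(\omega+1)$. Their composition is a contraction of $\mathbb R^{L_R}$. It has a unique fixed point $b^\star\ge0$, which determines $a^\star$ by \eqref{amap}.

\subsubsection{Optimality}
By \eqref{lev_col}, the column sums of $u^\star$ equal $\rho$. By \eqref{lev_row}, $\log S_r(u^\star)=\sum_{c\sim r}(a_c^\star-b_r^\star)^+=b_r^\star$. On the band we therefore have
\begin{align}\label{gradient}
L_R\frac{\partial F}{\partial u_{rc}}(u^\star)=\frac{S_r(u^\star)}{1-u_{rc}^\star}=\max\{\mu_r^\star,\lambda_c^\star\}.
\end{align}
This equals $\lambda_c^\star$ if $u_{rc}^\star>0$, and it is at least $\lambda_c^\star$ if $u_{rc}^\star=0$. Each $S_r$ is the exponential of a strictly convex function of the band entries of row $r$, so $F$ is strictly convex on $\mathcal U$. For $u\in\mathcal U_\rho$ with $u\ne u^\star$, it follows that
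\begin{align}
L_R\big(F(u)-F(u^\star)\big)>\sum_c\lambda_c^\star\Big(\sum_ru_{rc}-\rho\Big)\ge0.
\end{align}

\subsubsection{Convergence}
Let $B\triangleq\omega\log\frac\omega{\omega-\rho}$. Taking $|I|=\omega$ in \eqref{amap} gives $a_c^\star\le\|b^\star\|_\infty+B/\omega$. Then \eqref{bmap} gives $\|b^\star\|_\infty\le q(\|b^\star\|_\infty+B/\omega)$, that is, $\|b^\star\|_\infty\le B$.

Let $a^{(k)},b^{(k)}$ be the values that define $u^{(k)}$. Since $b^{(0)}=0\le b^\star$, order preservation and contraction yield
\begin{align}
a_c^{(k)}\le a_c^\star,\qquad b_r^\star-Bq^k\le b_r^{(k)}\le b_r^\star.
\end{align}
Thus $\log S_r(u^{(k)})=\sum_{c\sim r}(a_c^{(k)}-b_r^{(k)})^+\le b_r^\star+\omega Bq^k$, which gives the upper bound in \eqref{speed}. The lower bound holds because $u^{(k)}\in\mathcal U_\rho$.

\subsection{Proof of Theorem~\ref{thm_WPA}}\label{pf_WPA}
The condition $R<\frac{\omega\Lambda}{2L_R}$ is the same as $\rho<\omega$. Under it, Proposition~\ref{prop_levels} gives
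\begin{align}\label{Pmin}
1+\frac{P^\star(R)}{\sigma^2}=F(u^\star)=\min_{u\in\mathcal U_\rho}F(u).
\end{align}

\subsubsection{Proof of item 1)}
Suppose that an $(\omega,\Lambda,P)$ base matrix decodes. By Lemma~\ref{lem_load}, there is $u\in\mathcal U$ with $F(u)=1+\snr$ and all column sums above $\rho$. A column has $\omega$ band entries, each below $1$, so $\rho<\omega$. Also $u\ne u^\star$, because the column sums of $u^\star$ equal $\rho$. Hence $F(u)>F(u^\star)$, that is, $P>P^\star(R)$.

\subsubsection{Proof of item 2)}
Let $P>P^\star(R)$. The floors never exceed $\mu^\star$, so the algorithm does not fail. By \eqref{speed}, it returns at some finite $k$. Before rescaling, $\W$ has loads $u^{(k)}$ under \eqref{periodic}, with column sums $\rho$, and its power lies in $(0,P)$. Multiplying $\W$ by a factor above $1$ strictly increases every positive load \eqref{load}. All column sums then exceed $\rho$, and item 2) of Lemma~\ref{lem_load} applies with $T=\omega$.

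\subsubsection{Proof of \eqref{sandwich}}
For the upper bound, take $u_{rc}=\rho/\omega$ on the band in \eqref{Pmin}. For the lower bound, let $s_r<\omega$ be the row sums of $u^\star$. Their average is $\Lambda\rho/L_R=2R$. Pad the product defining $S_r$ with ones to $\omega$ factors. The inequality of arithmetic and geometric means then gives $S_r(u^\star)\ge(1-s_r/\omega)^{-\omega}$. The right side is convex in $s_r$, so Jensen's inequality completes the proof.

\subsection{Proof of Theorem~\ref{thm_gap}: lower bounds}\label{pf_gap_lower}
In this subsection and the next, let
\begin{align}
D\triangleq\omega-1,\qquad\xi\triangleq\epsilon^3\Lambda=D^3/\Lambda^2.
\end{align}
Then $\epsilon L_R=\Theta(\omega)$, $\xi\le\omega$, and $\log(2+\xi)$ has the same order as the logarithm in \eqref{gap_order}. By \eqref{Romega} and Taylor's theorem,
\begin{align}\label{gap_simple}
C-R^\star(P)\ge C-R_\omega\ge\frac{C^2}\omega e^{-2C/\omega}.
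\end{align}
This proves the lower bound in \eqref{gap_const}, and the one in \eqref{gap_order} when $\xi<2^8$.

Now let $\xi\ge2^8$ and $P^\star(R)<P$. We must show $C-R=\Omega((\log\xi)/\omega)$. Since $(\log\xi)/\omega\le1$, we may assume $R\ge C/2$.

\subsubsection{Reduction to a quadratic bound}
Put $p\triangleq u^\star/(2R)$. Its column sums are $1+\epsilon$, and its row sums $p_r$ have average $1$. Let
\begin{align}
Q_1\triangleq\sum_r(p_r-1)^2,\qquad Q_2\triangleq\sum_{r,c}p_{rc}^2.
\end{align}
From $-\log(1-y)\ge y+y^2/2$, and from the fact that the exponential has first and second derivatives at least $1$ on $[0,\infty)$, we get
\begin{align}
S_r(u^\star)&\ge e^{2Rp_r}+2R^2\sum_cp_{rc}^2,\\
e^{2Rp_r}&\ge e^{2R}\big(1+2R(p_r-1)\big)+2R^2(p_r-1)^2.
\end{align}
We average over $r$ and use $F(u^\star)<e^{2C}$ to obtain
\begin{align}
2e^{2C}(C-R)\ge e^{2C}-e^{2R}\ge\frac{2R^2}{L_R}(Q_1+Q_2).
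\end{align}
It thus suffices to prove $Q_1+Q_2=\Omega(\epsilon^{-1}\log\xi)$. This is clear if $Q_1>\sqrt\xi/\epsilon$, so we assume $Q_1\le\sqrt\xi/\epsilon$.

\subsubsection{Dyadic ranges of rows}
Let $k$ be a power of two with $\Lambda/\sqrt\xi\le k\le\Lambda/2$. Then $k\epsilon^2\ge\sqrt\xi/\epsilon$, so $Q_1\le k\epsilon^2$ and $k\epsilon\ge1$. The first $j$ rows meet only the first $j$ columns. For $j\le2k$, the Cauchy--Schwarz inequality therefore gives
\begin{align}
y_j\triangleq\sum_{c\le j<r}p_{rc}&=j(1+\epsilon)-\sum_{r\le j}p_r\nonumber\\
&\le j\epsilon+\sqrt{jQ_1}\le(2+\sqrt2)k\epsilon.
\end{align}
An entry $p_{rc}$ appears in $y_j$ for $j=c,\dots,r-1$. Hence
\begin{align}\label{moment}
\sum_{r\le2k}\sum_{c\sim r}(r-c)p_{rc}\le\sum_{j<2k}y_j\le7k^2\epsilon.
\end{align}

The entries in the rows $k<r\le2k$ sum to at least $k-\sqrt{kQ_1}\ge k/2$. By \eqref{moment}, those with $r-c\ge28k\epsilon$ sum to at most $k/4$. The remaining band entries of these rows thus sum to at least $k/4$, and their number is at most $k\lceil28k\epsilon\rceil\le29k^2\epsilon$. By the Cauchy--Schwarz inequality,
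\begin{align}
\sum_{k<r\le2k}\sum_cp_{rc}^2\ge\frac{(k/4)^2}{29k^2\epsilon}=\frac1{464\,\epsilon}.
\end{align}
There are at least $\frac12\log_2\xi-2\ge\frac14\log_2\xi$ admissible values of $k$, and their ranges of rows are disjoint. Therefore $Q_2=\Omega(\epsilon^{-1}\log\xi)$.

\subsection{Proof of Theorem~\ref{thm_gap}: upper bounds}\label{pf_gap_upper}
Let $h\triangleq\max\{1,6C\}$. Since the gap is at most $C$, both upper bounds are trivial for bounded $\omega$. We may therefore assume that $\omega$ exceeds any given constant depending on $\snr$. In particular, we assume $D\ge4h$.

\subsubsection{Loads from kernels}
A \emph{kernel} is a measurable function $K\colon[0,\Lambda]\times[0,L_R]\to[0,1/h]$ that vanishes unless $0\le z-x\le D$ and satisfies, almost everywhere,
\begin{align}
\int K(x,z)\,dz=1,\qquad f(z)\triangleq\int K(x,z)\,dx\le1.
\end{align}
The mean of $f$ on $[0,L_R]$ is $\bar f\triangleq1/(1+\epsilon)$.

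\begin{lemma}\label{lem_kernel}
Let $K$ be a kernel and $0<R\le C$. Define
\begin{align}
u_{rc}\triangleq\rho\int_{r-1}^r\int_{c-1}^cK(x,z)\,dx\,dz,\qquad s_r\triangleq\sum_cu_{rc}.
\end{align}
Then $\rho<\omega$, $u\in\mathcal U_\rho$, and
\begin{align}
S_r(u)&\le e^{s_r}+O\Big(\int_{r-1}^r\int_0^\Lambda K^2\,dx\,dz\Big),\label{ker_a}\\
\sum_re^{s_r}&\le L_Re^{2R}+O\Big(\int_0^{L_R}(f-\bar f)^2dz\Big).\label{ker_b}
\end{align}
\end{lemma}
\begin{proof}
If $c-1<x<c$ and $K(x,z)>0$, then $c-1<z<c+D$. So $u$ vanishes outside the band. Its column sums are $\rho\le3C$, and its entries are at most $\rho/h\le1/2$. Hence $u\in\mathcal U_\rho$ and $\rho<\omega$.

We have $\sum_cu_{rc}^2\le s_r\le\rho$, and $-\log(1-y)\le y+y^2$ on $[0,1/2]$. Thus $S_r(u)\le e^{s_r}+O(\sum_cu_{rc}^2)$, and the Cauchy--Schwarz inequality on each unit square gives \eqref{ker_a}.

The $s_r$ lie in $[0,3C]$ and have average $2R$. Taylor's theorem gives $\sum_re^{s_r}\le L_Re^{2R}+O(\sum_r(s_r-2R)^2)$. Since $s_r-2R=\rho\int_{r-1}^r(f-\bar f)\,dz$, \eqref{ker_b} follows.
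\end{proof}

Suppose that a kernel gives $F(u)\le e^{2R}+\eta$ for all $R\in(0,C]$, where $\eta>0$ does not depend on $R$. By \eqref{Pmin}, $P^\star(R)<P$ whenever $e^{2R}+\eta<e^{2C}$. Therefore
\begin{align}\label{eta}
2\big(C-R^\star(P)\big)\le e^{2C}-e^{2R^\star(P)}\le\eta.
\end{align}

\subsubsection{A kernel for \eqref{gap_order}}
On $[0,\Lambda/2]$, define
\begin{align}
g(x)\triangleq\min\big\{D/2,\ \max\{2h,\,x^{2/3},\,\epsilon x\}\big\},
\end{align}
and let $G(x)\triangleq x+g(x)$. The function $g$ is non-decreasing and $1$-Lipschitz, with $g(0)=2h$ and $g(\Lambda/2)=D/2$. So $G$ maps $[0,\Lambda/2]$ onto $[2h,L_R/2]$.

We split $[0,\Lambda/2]$ into intervals from left to right. At the current left endpoint $a$, we take $[a,a+g(a)/2]$ if $\Lambda/2-a>g(a)$. Otherwise we take $[a,\Lambda/2]$ and stop. The first step is of the former type, and every such step leaves a remainder longer than $g(a)/2\ge h$. Hence each interval $I=[a,b]$ satisfies
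\begin{align}
h\le|I|\le g(a)\le D/2.
\end{align}
On each interval except the last, $g\le\frac32g(a)$, so $\int_Idx/g\ge1/3$. We also have $1/g(x)\le2/D+\min\{x^{-2/3},(\epsilon x)^{-1}\}$. Splitting the integral at $x=\epsilon^{-3}$, we bound the number $m$ of intervals by
\begin{align}\label{count}
m\le1+3\int_0^{\Lambda/2}\frac{dx}{g(x)}\le1+\frac3\epsilon\big(4+(\log\xi)^+\big).
\end{align}

For $x$ in an interval $I$, set
\begin{align}
K(x,z)\triangleq\frac{\mathbbm 1\{z\in G(I)\}}{|I|\,G'(G^{-1}(z))},
\end{align}
and extend $K$ by $K(\Lambda-x,L_R-z)=K(x,z)$. If $x\in I=[a,b]$ and $z\in G(I)$, then
\begin{align}
0\le g(a)-|I|\le z-x\le|I|+g(b)\le D.
\end{align}
The reflection preserves the condition $0\le z-x\le D$. Further, $\int K\,dz=1$ and $K\le1/|I|\le1/h$. Finally, $f=0$ on $[0,2h)$ and $f(G(x))=1/(1+g'(x))\le1$. So $K$ is a kernel. Each interval contributes at most $1$ to $\iint K^2$, and thus $\iint K^2\le2m$.

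The substitution $z=G(x)$ gives
\begin{align}\label{var1}
\int_0^{L_R}(f-\bar f)^2dz\le4h+2\int_0^{\Lambda/2}(g'-\epsilon)^2dx.
\end{align}
For $x>\max\{\epsilon^{-3},2h/\epsilon\}$ we have $g(x)=\epsilon x$. Elsewhere $|g'-\epsilon|\le\max\{\epsilon,x^{-1/3}\}$ almost everywhere. The last integral in \eqref{var1} is therefore at most $3/\epsilon+2h\epsilon$.

By Lemma~\ref{lem_kernel} and \eqref{count}, we may take $\eta=O(\log(2+\xi)/(\epsilon L_R))$ in \eqref{eta}. This proves the upper bound in \eqref{gap_order}.

\subsubsection{A kernel for \eqref{gap_const}}
Suppose first that $\Lambda<2D^{3/2}$. Then $\omega^3/\Lambda^2\ge1/4$, and $\sqrt\omega/\Lambda=\omega^{-1}(\omega^3/\Lambda^2)^{1/2}$. So \eqref{gap_order} already shows that the gap is $O(\sqrt\omega/\Lambda)$.

Now let $\Lambda\ge2D^{3/2}$, and define
\begin{align}
\ell(x)\triangleq\min\big\{D,\ \max\{h,x^{2/3}\}\big\}.
\end{align}
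Let $K(x,\cdot)$ be the uniform density on
\begin{align}
[\,x+D-\ell(\Lambda-x),\ x+\ell(x)\,]\subseteq[x,x+D].
\end{align}
At least one of $\ell(x)$ and $\ell(\Lambda-x)$ equals $D$, so this interval has length $\ell(\min\{x,\Lambda-x\})\ge h$.

To control $f$, define for $v\in[0,1]$
\begin{align}
G_v(x)\triangleq x+v\ell(x)+(1-v)\big(D-\ell(\Lambda-x)\big).
\end{align}
Then $G_v'\ge1$, and $G_v$ maps $[0,\Lambda]$ onto $[vh,L_R-(1-v)h]$. Let $f_v(z)\triangleq1/G_v'(G_v^{-1}(z))$ on this image, and $f_v\triangleq0$ elsewhere. If $v$ is uniform on $[0,1]$, then $G_v(x)$ has density $K(x,\cdot)$. Hence $f=\int_0^1f_v\,dv\le1$, and $K$ is a kernel. Moreover,
\begin{align}
\int_0^{L_R}(f_v-1)^2dz&\le h+\int_0^\Lambda(G_v'-1)^2dx\nonumber\\
&\le h+\int_0^\Lambda\ell'(x)^2dx=O(\sqrt D).
\end{align}
Since $\bar f$ is the mean of $f$, Jensen's inequality yields
\begin{align}\label{var2}
\int(f-\bar f)^2dz\le\int(f-1)^2dz=O(\sqrt D).
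\end{align}

Call row $r$ \emph{inner} if $D^{3/2}+\omega\le r\le\Lambda-D^{3/2}$. An inner row involves only $x\in[D^{3/2},\Lambda-D^{3/2}]$, where $K(x,\cdot)$ is uniform on $[x,x+D]$. For such a row, $s_r=\rho$ and $u_{rc}\le\rho/D$. Since $-y^{-1}\log(1-y)$ is increasing and $\rho\le2C(1+\epsilon)$,
\begin{align}
S_r(u)-e^{s_r}&\le(1-\rho/D)^{-D}-e^\rho\nonumber\\
&\le\frac{2C^2e^{2C}}\omega+O\Big(\frac1{\omega^2}+\frac1\Lambda\Big).
\end{align}
The other rows involve only points $x$ within $D^{3/2}+\omega$ of an end of $[0,\Lambda]$. By \eqref{ker_a}, the sum of $S_r(u)-e^{s_r}$ over these rows is
\begin{align}
O\Big(\int_0^{D^{3/2}+\omega}\frac{dx}{\ell(x)}\Big)=O(\sqrt D).
\end{align}
Together with \eqref{ker_b} and \eqref{var2}, these bounds show that \eqref{eta} holds with
\begin{align}
\eta=\frac{2C^2e^{2C}}\omega+O\Big(\frac1{\omega^2}+\frac{\sqrt\omega}\Lambda\Big).
\end{align}
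Here $\eta=O(1/\omega)$, because $\Lambda\ge2D^{3/2}$. For large $\omega$, the second inequality in \eqref{eta} thus gives
\begin{align}
C-R^\star(P)\le-\tfrac12\log(1-\eta e^{-2C})=\tfrac12\eta e^{-2C}+O(\omega^{-2}),\nonumber
\end{align}
which is the upper bound in \eqref{gap_const}.

\subsection{Proof of Proposition~\ref{prop_strict}}\label{pf_strict}
We may assume $P_V(R)<\infty$. Take the column-constant matrix given by \eqref{VPAeq}, and let $u$ be its loads under the ordering $1,\Lambda,2,\Lambda-1,\dots$. By Lemma~\ref{lem_load}, $P_V(R)=\sigma^2(F(u)-1)$.

For $t\le\theta$, the sum of column $t$ of $u$ is the left side of \eqref{VPAeq}, which is $\rho$. By symmetry, a column $\Lambda-t+1>t$ has the same sum, except that the power of column $t$ is removed from the denominators. Its sum is therefore at least $\rho$, and it exceeds $\rho$ if the two columns share a row. Thus $u\in\mathcal U_\rho$, and $P^\star(R)\le P_V(R)$ with equality only if $u=u^\star$.

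If $\Lambda$ is even, columns $\theta$ and $\theta+1$ share a row. If $\Lambda$ is odd and $\omega\ge3$, columns $\theta-1$ and $\theta+1$ share a row. In both cases some column sum exceeds $\rho$, so $u\ne u^\star$.

It remains to treat $\omega=2$ and odd $\Lambda$. Suppose that $u=u^\star$. All band entries of $u$ are positive, so \eqref{gradient} shows that $S_r(u)/(1-u_{rt})$ is the same for $r=t$ and $r=t+1$. With $w_0\triangleq0$, this says for $t<\theta$ that
\begin{multline}\label{KKT2}
(1+w_{t-1}+w_t)(1+w_t)(1+w_{t+1})\\=(1+w_t+w_{t+1})^2.
\end{multline}
For the same $t$, \eqref{VPAeq} reads
\begin{align}
\frac{w_t}{1+w_t}+\frac{w_t}{1+w_t+w_{t+1}}=\rho,
\end{align}
so $\rho=1$ if and only if $w_t^2=1+w_{t+1}$. At $t=1$, \eqref{KKT2} simplifies to $w_1^2=1+w_2$. Hence $\rho=1$. If $\Lambda\ge5$, then also $w_2^2=1+w_3$, and \eqref{KKT2} at $t=2$ forces $w_1=0$, a contradiction. So $\Lambda=3$ and $R=3/8$.

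In that case $w=(\sqrt2,1,\sqrt2)$. Substitution shows that \eqref{levels} is solved by $\mu_1=\mu_4=1+\sqrt2$, $\mu_2=\mu_3=2+\sqrt2$, $\lambda_1=\lambda_3=3+2\sqrt2$, and $\lambda_2=4+2\sqrt2$. Both PRFs then equal $\sigma^2(\frac12+\sqrt2)$.

\subsection{Proof of Proposition~\ref{prop_long}}\label{pf_long}
The limits of $R^\star$ and $R_U$ follow from \eqref{Romega} and \eqref{RU}. Since $R_V\ge R_U$, we only need an upper bound on $R_V$.

Let $P_V(R)<P$, let $m\triangleq\lfloor\sqrt\Lambda\rfloor$, and let $t_0\triangleq\theta-m\omega$, which is positive for large $\Lambda$. The solution of \eqref{VPAeq} is symmetric and is non-increasing on $[\theta]$. So \eqref{PV} implies
\begin{align}
w_{t_0}\le\bar w\triangleq\frac{L_R\,\snr}{2\omega t_0}.
\end{align}
The $m$ differences $w_t-w_{t+\omega}$ with $t=t_0,t_0+\omega,\dots,\theta-\omega$ sum to at most $\bar w$. One of them is thus at most $\bar w/m$. For this $t$, \eqref{VPAeq} gives
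\begin{align}
2R\le\rho\le\sum_{j=1}^\omega\frac{w_t}{1+jw_{t+\omega}}\le\sum_{j=1}^\omega\frac{\bar w}{1+j\bar w}+\frac{\omega\bar w}m.
\end{align}
The right side does not depend on $R$. As $\Lambda\to\infty$, we have $\bar w\to\snr/\omega$, and the right side tends to twice \eqref{RVlimit}.

\subsection{Proof of Theorem~\ref{thm_col}}\label{pf_col}
\subsubsection{Lower bound}
Let $\W$ be column-constant and decode at rate $R$. By Theorem~\ref{thm_WPA} and \eqref{gap_simple}, $C-R=\Omega(1/\omega)$. In particular, $\rho\le3C$. It remains to show $C-R=\Omega(\omega/\Lambda)$.

Take the loads $u$ from item 3) of Lemma~\ref{lem_load}. The numbers $\nu_r\triangleq e^{-2C}S_r(u)$ have average $1$. Let $d(y)\triangleq y-1-\log y\ge0$. Then $\sum_rd(\nu_r)=2L_RC-\sum_r\log S_r(u)$. Using $\log S_r(u)\ge\sum_cu_{rc}$ and $2L_RR=\Lambda\rho$, we obtain
\begin{align}\label{waste}
2L_R(C-R)\ge\sum_rd(\nu_r)+\sum_c\Big(\sum_ru_{rc}-\rho\Big).
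\end{align}
Every term in the two outer sums is non-negative. Define the positive constants
\begin{align}
\zeta\triangleq\frac{1-e^{-2C}}2,\quad\kappa\triangleq\min\Big\{d(2),\frac\zeta2\Big\},\quad\alpha\triangleq\frac\kappa{2\kappa+6C},\nonumber
\end{align}
and let $k\triangleq\lfloor\alpha\omega\rfloor$. If $k=0$, then $\omega/\Lambda\le1<1/(\alpha\omega)$, and the bound $\Omega(1/\omega)$ suffices. Otherwise $k\ge\alpha\omega/2$. For $r\le\omega$, we have $S_r(u)=1+w_1+\dots+w_r$.

\textbf{Case 1:} $\nu_k\le1-\zeta$. Then $\nu_r\le1-\zeta$ for all $r\le k$. The right side of \eqref{waste} is at least $k\,d(1-\zeta)=\Omega(\omega)$.

\textbf{Case 2:} $\nu_k>1-\zeta$. Then $w_1+\dots+w_k>\zeta e^{2C}$. By \eqref{load}, $u_{rc}\ge w_c/S_r(u)$ on the band. Hence $\sum_{c\le k}u_{rc}\ge\zeta/\nu_r$ for $k<r\le\omega$. Considering $y\le2$ and $y>2$ separately shows that $d(y)+\zeta/y\ge\kappa$ for all $y>0$. We keep only the rows $k<r\le\omega$ and the columns $c\le k$ in \eqref{waste} and find
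\begin{align}
2L_R(C-R)\ge(\omega-k)\kappa-3Ck\ge\frac{\kappa\omega}2.
\end{align}

Since $L_R\le3\Lambda/2$, both cases give $C-R=\Omega(\omega/\Lambda)$. VPA is column-constant, so the lower bound in \eqref{gap_V} follows.

\subsubsection{Upper bound}
Let $a\triangleq\omega/((1+\epsilon)\snr)$. Comparison with an integral gives $\sum_{j=1}^\omega(j+a)^{-1}\ge\log(1+\omega/a)-1/a$. By \eqref{RU},
\begin{align}
R_V(P)\ge R_U(P)\ge\frac C{1+\epsilon}-\frac{\snr}{2\omega}\ge C-\frac{C\omega}\Lambda-\frac{\snr}{2\omega}.\nonumber
\end{align}

\begin{thebibliography}{00}
\bibitem{Joseph12} A. Joseph and A. R. Barron, ``Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity,'' \textit{IEEE Trans. Inf. Theory}, vol. 58, no. 5, pp. 2541--2557, 2012.
\bibitem{Joseph14} A. Joseph and A. R. Barron, ``Fast sparse superposition codes have near exponential error probability for $R<C$,'' \textit{IEEE Trans. Inf. Theory}, vol. 60, no. 2, pp. 919--942, 2014.
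\bibitem{Rush17} C. Rush, A. Greig, and R. Venkataramanan, ``Capacity-achieving sparse superposition codes via approximate message passing decoding,'' \textit{IEEE Trans. Inf. Theory}, vol. 63, no. 3, pp. 1476--1500, 2017.
\bibitem{Barbier17} J. Barbier and F. Krzakala, ``Approximate message-passing decoder and capacity achieving sparse superposition codes,'' \textit{IEEE Trans. Inf. Theory}, vol. 63, no. 8, pp. 4894--4927, 2017.
\bibitem{Greig18} A. Greig and R. Venkataramanan, ``Techniques for improving the finite length performance of sparse superposition codes,'' \textit{IEEE Trans. Commun.}, vol. 66, no. 3, pp. 905--917, 2018.
\bibitem{Barbier16} J. Barbier, M. Dia, and N. Macris, ``Proof of threshold saturation for spatially coupled sparse superposition codes,'' in \textit{Proc. IEEE Int. Symp. Inf. Theory}, 2016, pp. 1173--1177.
\bibitem{Rush21} C. Rush, K. Hsieh, and R. Venkataramanan, ``Capacity-achieving spatially coupled sparse superposition codes with AMP decoding,'' \textit{IEEE Trans. Inf. Theory}, vol. 67, no. 7, pp. 4446--4484, 2021.
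\bibitem{Liu25} Y. Liu, T. Fu, J. Fan, P. Niu, C. Deng, and Z. Huang, ``Capacity-achieving sparse superposition codes with spatially coupled VAMP decoder,'' arXiv:2504.13601, 2025.
\bibitem{Schmalen17} L. Schmalen, V. Aref, and F. Jardel, ``Non-uniformly coupled LDPC codes: Better thresholds, smaller rate-loss, and less complexity,'' arXiv:1701.07629, 2017.
\bibitem{Jerkovits18} T. Jerkovits, G. Liva, and A. Graell i Amat, ``Improving the decoding threshold of tailbiting spatially coupled LDPC codes by energy shaping,'' \textit{IEEE Commun. Lett.}, vol. 22, no. 4, pp. 660--663, 2018.
\bibitem{Guo23} N. Guo, S. Liang, and W. Han, ``Power allocation for the base matrix of spatially coupled sparse regression codes,'' arXiv:2305.07865, 2023.
\bibitem{Viterbi90} A. J. Viterbi, ``Very low rate convolutional codes for maximum theoretical performance of spread-spectrum multiple-access channels,'' \textit{IEEE J. Sel. Areas Commun.}, vol. 8, no. 4, pp. 641--649, 1990.
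\bibitem{Yu04} W. Yu, W. Rhee, S. Boyd, and J. M. Cioffi, ``Iterative water-filling for Gaussian vector multiple-access channels,'' \textit{IEEE Trans. Inf. Theory}, vol. 50, no. 1, pp. 145--152, 2004.
\bibitem{Yates95} R. D. Yates, ``A framework for uplink power control in cellular radio systems,'' \textit{IEEE J. Sel. Areas Commun.}, vol. 13, no. 7, pp. 1341--1347, 1995.
\end{thebibliography}
\end{document}
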